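# Belief Propagation with Convex Constraints on Hypergraphs: Uniqueness and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation is often applied to continuous models with hard constraints, such as distributions on polytopes and posteriors of linear classifiers, where its guarantees have been limited to special cases. We study the sum-product equations on an arbitrary hypergraph, with a Gaussian prior and log-concave factors that may be non-smooth and may vanish outside convex sets. We prove that a fixed point exists, that all fixed points have the same beliefs, and that these beliefs minimize the Bethe free energy globally. A special case answers a question of Lacker and Zhang. We then prove that the beliefs are asymptotically correct. For bounded variables, bounded degrees and constraints with a common interior margin, the average errors in the marginals and in the log-partition function vanish on locally tree-like hypergraphs, however strong the interactions. In particular, the Bethe approximation gives the log-volume of every such polytope up to $o(n)$.

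## 1. Introduction

Message passing is a standard tool for approximate inference in machine learning, coding and statistical physics [YFW05]. Many of its applications have real variables coupled by constraints on several variables at once. Examples include estimating the size of a polytope of metabolic fluxes [BMP08] and averaging over the linear classifiers consistent with a data set, which defines the Bayes point [HGC01].

This paper asks whether belief propagation (BP) gives a well-defined answer on such models, and whether the answer is right. Given a hypergraph $H=([n],\mathcal E)$, consider

$$\pi(dx)=\frac1Z\exp\Big(-\frac\alpha2|x|^2-\sum_{a\in\mathcal E}U_a(x_a)\Big)dx, \tag{1}$$

where each $U_a:\mathbb R^a\to[0,\infty]$ is convex and lower semicontinuous, and $Z>0$. Infinite values encode hard constraints. Every model with $\alpha$-strongly convex vertex potentials and convex interactions takes this form after moving affine terms and translating coordinates.

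General criteria for uniqueness of BP fixed points require weak interactions or few cycles [TJ02, Hes04, MK07]. Gaussian models are well understood [WF01, MJW06, DMW+18], and at zero temperature min-sum converges for convex objectives that are scaled diagonally dominant [MVR10].

Two works on non-Gaussian continuous models are closest to ours. Lacker and Zhang [LZ23] study the homogeneous BP equation on the $m$-regular tree, with vertex potential $U$ and interaction $K(x-y)$. They prove uniqueness when $\inf U''>m(\|K''\|_\infty-\inf K'')$, and ask whether uniform convexity of $U$ and $K$ suffices. Gamarnik and Ramanan [GR19] treat the constraint $x_i+x_j\le1$ on $[0,1]^n$. They prove uniqueness of the Gibbs measure on regular trees and deduce the asymptotic volume of this polytope on regular graphs of large girth. For related diluted spin glasses, the free energy is known at high temperature [Tal11, Ch. 6], and at all temperatures in a quadratic case [BCS23].

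We first show that for every model (1) with $\alpha>0$, BP has exactly one family of fixed-point beliefs, and that it minimizes the Bethe free energy (Theorem 1). No smoothness is assumed, and the messages are not assumed to be log-concave. Next, for bounded models, we bound the error of these beliefs and of the Bethe free energy in terms of the density of short cycles (Theorem 2). To our knowledge these are the first such guarantees for general convex constraints.

The main technical ingredient is an integration-by-parts inequality on the universal covering tree that remains valid with hard constraints. We combine it with optimal invariant couplings in the sense of [GNS75], in a static version of the familiar contraction of Langevin diffusions driven by the same noise. We also borrow the description of BP through trees and covers [TJ02, Von13], Moreau smoothing of constrained distributions [BDMP17], and the locality of interacting diffusions [LRW23]. Section 5 gives applications and explains why the results concern fixed points rather than convergence of the iteration.

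### 1.1 Notation

Hyperedges are nonempty and may be singletons or repeated. Every vertex lies in some hyperedge. The *incidence graph* is the bipartite graph joining $i$ to $a$ when $i\in a$. We assume it is connected, since components can be treated separately. We write $W_p$ for the Wasserstein distance and $\mathrm{KL}$ for relative entropy. The marginals of $\pi$ are $\pi_i$ and $\pi_a$.

Because $Z>0$, there are $z\in\mathbb R^n$ and $r\in(0,1]$ such that

$$U_a\le 1/r\quad\text{on } z_a+[-r,r]^a\quad\text{for all }a. \tag{2}$$

A *smooth minorant* is a family of convex functions $V_a$ with Lipschitz gradients and $0\le V_a\le U_a$. The main example is the Moreau envelope

$$U_a^\lambda(x)=\min_y\Big[U_a(y)+\frac{|x-y|^2}{2\lambda}\Big].$$

It increases to $U_a$ as $\lambda\downarrow0$. Its gradient is $(x-y)/\lambda$, where $y$ is the minimizer, and is $1/\lambda$-Lipschitz. A superscript $V$ or $\lambda$ on any object means that $U$ has been replaced by $V$ or $U^\lambda$. We assume $\alpha>0$ unless stated otherwise.

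## 2. Message Passing on Hypergraphs and Their Covers

### 2.1 Fixed Points and the Bethe Free Energy

A *BP fixed point* is a family of probability densities $\nu_{i\to a}$ on $\mathbb R$, for $i\in a$, satisfying

$$m_{a\to i}(x_i)=\int e^{-U_a(x_a)}\prod_{j\in a\setminus i}\nu_{j\to a}(x_j)\,dx_j,\qquad \nu_{i\to a}(x)\propto e^{-\alpha x^2/2}\prod_{e\ni i,\ e\ne a}m_{e\to i}(x), \tag{3}$$

with $Z_a:=\int e^{-U_a}\prod_{i\in a}\nu_{i\to a}>0$. Its *beliefs* are

$$b_a=Z_a^{-1}e^{-U_a}\prod_{i\in a}\nu_{i\to a},\qquad b_i\propto e^{-\alpha x^2/2}\prod_{a\ni i}m_{a\to i}.$$

They are *locally consistent*: $b_i$ is the $i$-th marginal of $b_a$. The Bethe free energy of any locally consistent family is

$$F(b)=\sum_i\int\Big(\frac{\alpha x^2}2+\log b_i\Big)db_i+\sum_a\Big[\int U_a\,db_a+\mathrm{KL}\Big(b_a\,\Big\|\bigotimes_{i\in a}b_i\Big)\Big]. \tag{4}$$

Up to constants, the terms of the first sum are relative entropies with respect to a Gaussian. Hence $F$ is weakly lower semicontinuous and has compact sublevel sets. The Bethe approximation to $\log Z$ is $-\inf F$.

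### 2.2 Tree Representation

Let $T$ be the universal cover of the incidence graph, viewed as a hypertree. Potentials and messages lift to $T$. The deck group $\Gamma$ acts freely on $T$, and transitively on the lifts of each vertex and hyperedge.

A random field $X=(X_v)$ on the vertices of $T$ is *invariant* if $\Gamma$ preserves its law. For such fields, $\sum_i$ and $\sum_a$ run over one lift of each vertex and hyperedge of $H$. Invariant expectations can be regrouped by $\sum_i\sum_{a\ni i}=\sum_a\sum_{i\in a}$. We put

$$\mathcal U(X)=\sum_a\mathbb E\,U_a(X_a).$$

The field is *Gibbs* if each $X_v$, given all other coordinates, has density proportional to $\exp(-\alpha x_v^2/2-\sum_{a\ni v}U_a)$.

**Proposition 1.** *Every BP fixed point defines an invariant Gibbs field $X$ with $X_a\sim b_a$, finite moments of all orders, and $\mathcal U(X)<\infty$. For each finite connected family $S$ of hyperedges of $T$, the variables covered by $S$ have density proportional to*

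$$\exp\Big(-\frac\alpha2|x|^2-\sum_{a\in S}U_a(x_a)\Big)\prod_v\ \prod_{a\ni v,\ a\notin S}m_{a\to v}(x_v). \tag{5}$$

*Proof.* By (3), these densities are consistent when a hyperedge is added to $S$, and $S=\{a\}$ gives $b_a$. Kolmogorov's theorem defines the field. Invariance and the Gibbs property are read from (5). The integrability claims follow from $m_{a\to v}\le1$ and $ue^{-u}\le 1$. ∎

## 3. Uniqueness of the Beliefs

In this section we isolate an inequality that at most one Gibbs field can satisfy. We then verify it for every fixed point, and finally construct a fixed point.

### 3.1 A Comparison Principle

Let $\xi=(\xi_v)$ be independent standard Gaussians, independent of $X$. Write $X^\sigma=X+\sigma\xi$.

**Definition 1 (Balanced Field).** Let $p\ge2$. An invariant Gibbs field $X$ with finite $p$-th moments and $\mathcal U(X)<\infty$ is *$p$-balanced* if

$$\sum_i\Big(\frac{\mathbb E[Y_i\xi_i]}\sigma-1\Big)\le\alpha\sum_i\mathbb E[X_i(Y_i-X_i)]+\mathcal U(Y)-\mathcal U(X) \tag{6}$$

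for every $\sigma>0$ and every $\Gamma$-equivariant Borel map $\Phi$ such that $Y=\Phi(X^\sigma)$ has finite $p$-th moments and $\mathcal U(Y)<\infty$.

**Lemma 1 (Comparison).** *Any two $p$-balanced fields $X,X'$ have the same law.*

*Proof.* Fix $\sigma>0$. By weak compactness, some invariant coupling of $X^\sigma=X+\sigma\xi$ and $X'^\sigma=X'+\sigma\xi'$ minimizes $\sum_i\mathbb E(X^\sigma_i-X'^\sigma_i)^2$. Given this pair, draw $(X,\xi)$ from its conditional law given $X^\sigma$, and independently draw $(X',\xi')$ from its conditional law given $X'^\sigma$. The joint law is invariant.

Let $\zeta$ be a fresh standard Gaussian field. For $s\in[0,1]$, replace $\xi$ by $s\xi+\sqrt{1-s^2}\,\zeta$ and $\xi'$ by $s\xi'+\sqrt{1-s^2}\,\zeta$. This gives another invariant coupling, in which the difference of the two fields is $X-X'+s\sigma(\xi-\xi')$. Its cost is minimal at $s=1$, so the derivative there is nonpositive. Since $\mathbb E[X_i\xi_i]=\mathbb E[X'_i\xi'_i]=0$, this reads

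$$-2\sum_i\mathbb E[\xi_i\xi_i']\le\sum_i\Big(\frac{\mathbb E[X'_i\xi_i]}\sigma-1\Big)+\sum_i\Big(\frac{\mathbb E[X_i\xi'_i]}\sigma-1\Big). \tag{7}$$

Apply (6) to an equivariant version of $Y=\mathbb E[X'\mid X^\sigma]$. Jensen's inequality gives $\mathcal U(Y)\le\mathcal U(X')$. In the other terms $Y$ can be replaced by $X'$, because $X'$ and $(X,\xi)$ are independent given $X^\sigma$. Do the same with the two fields exchanged and add. The $\mathcal U$ terms cancel, and (7) gives

$$\alpha\sum_i\mathbb E(X_i-X_i')^2\le2\sum_i\mathbb E[\xi_i\xi_i']\le2\sum_i\big\|\mathbb E[\xi_i\mid X^\sigma]\big\|_2 .$$

It remains to show that the right side vanishes as $\sigma\to0$. Let $q$ be the density of $X_i$ given the rest of $X$, and let $\gamma$ be the standard Gaussian measure. Conditioning also on $(X_v,\xi_v)_{v\neq i}$ gives

$$\big\|\mathbb E[\xi_i\mid X^\sigma]\big\|_1\le\mathbb E\int|t|\,\|q(\cdot-\sigma t)-q\|_{L^1}\,d\gamma(t)\longrightarrow0.$$

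The fourth moments are bounded, so convergence also holds in $L^2$. Thus $X$ and $X'$ have the same finite-dimensional distributions. ∎

### 3.2 Integration by Parts with Hard Constraints

**Lemma 2.** *For a smooth minorant $V$, every invariant Gibbs field with finite second moments is $2$-balanced, and*

$$\frac\alpha2\sum_i\mathbb EX_i^2+\sum_a\mathbb E\big[V_a(X_a)+r\|\nabla V_a(X_a)\|_1\big]\le n+\frac{|\mathcal E|}r+\frac\alpha2|z|^2. \tag{8}$$

*Inequality (8) also holds for $X\sim\pi^V$ on the finite hypergraph.*

*Proof.* Put $s_i=\alpha X_i+\sum_{a\ni i}\partial_iV_a(X_a)$. Integration by parts in $X_i$ gives

$$\mathbb E[g(X^\sigma)\xi_i]/\sigma=\mathbb E[g(X^\sigma)s_i]$$

for bounded Borel $g$, and hence whenever $g(X^\sigma)\in L^2$. Take $g(y)=\Phi_i(y)-y_i$ and sum over $i$. The bound $\nabla V_a(X_a)\cdot(Y_a-X_a)\le V_a(Y_a)-V_a(X_a)$ then yields (6).

Likewise $\sum_i\mathbb E[(X_i-z_i)s_i]=n$. Comparing $x$ with the point $z_a+r\,\mathrm{sign}\nabla V_a(x)$ and using (2) gives

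$$\nabla V_a(x)\cdot(x-z_a)\ge V_a(x)+r\|\nabla V_a(x)\|_1-1/r.$$

Together with $x(x-z)\ge(x^2-z^2)/2$, this proves (8). ∎

An arbitrary fixed point of the constrained model is not known in advance to be a limit of smooth ones. We must therefore handle the boundary terms directly.

**Lemma 3.** *For any model (1), the field of every BP fixed point is $3$-balanced.*

*Proof.* Fix $\sigma$ and $\Phi$. After setting $\Phi$ equal to the lift of $z$ on an invariant null set, we may assume $U_a(\Phi_a(y))<\infty$ for all $a$ and $y$.

*Step 1: reduction to walls.* Let $t_a$ be $U_a(X_a)$ plus an independent standard exponential variable. Call the coordinates of $\omega=(X,t)$ *sites*, and write $\omega_a=(X_a,t_a)$. Let $K_a$ be the epigraph of $U_a$, a closed convex set with nonempty interior. By (5), any finite set of sites, given all the others, has density proportional to

$$\exp\Big(-\frac\alpha2|x|^2-\sum t_a\Big)\prod\mathbf 1\{\omega_a\in K_a\}, \tag{9}$$

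where only the terms involving those sites are kept.

In particular, a site $v$ has a conditional density $q_v$ supported on an interval of length $\ell_v>0$. Let $\omega^{v,+}$ and $\omega^{v,-}$ be the configurations with $v$ moved to the upper and lower endpoints. Define

$$\beta_v^\pm(f)=\mathbb E\big[q_v(\omega_v^{v,\pm})\,f(\omega^{v,\pm},\xi)\big],\qquad\beta_v=\beta_v^+-\beta_v^-,$$

where an infinite endpoint contributes zero. For a configuration $\omega=(x,t)$, define displacements

$$D_i=\Phi_i(x+\sigma\xi)-x_i,\qquad D_{t_a}=U_a(\Phi_a(x+\sigma\xi))-t_a .$$

Write $D_a$ for the displacements of the sites of $\omega_a$. Then $\omega_a+D_a\in K_a$ always.

*Step 2: one site at a time.* Fix a vertex $i$. We first show that $\mathbb E\,\ell_i^{-3/2}<\infty$. Let $y$ collect the other sites of the hyperedges containing $i$. The chord length $\ell_i(y)$ is concave on a convex set, and is at least some $\ell_0>0$ at some point $y_0$. Suppose a ray from $y_0$ leaves that set at distance $\rho$. For $\delta\le\ell_0/2$, concavity confines the points of the ray with $\ell_i\le\delta$ to distances in $[(1-\delta/\ell_0)\rho,\rho]$. There are no such points if $\rho=\infty$.

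By (5), the density of $(X_i,y)$ is at most $Ce^{-c|y|}$. Polar coordinates now give

$$\mathbb P(\ell_i\le\delta)\le C\delta\int_{0<\ell_i(y)\le\delta}e^{-c|y|}dy\le C'\delta^2,$$

which proves the moment bound.

For bounded Borel $g$, the function $\varphi(x)=\mathbb E_\xi\, g(x+\sigma\xi)$ is smooth in $x_i$, with derivative $\mathbb E_\xi[g(x+\sigma\xi)\xi_i]/\sigma$. Integrating $(\varphi q_i)'$ over the interval gives

$$\mathbb E\big[g(X^\sigma)(\xi_i/\sigma-\alpha X_i)\big]=\beta_i\big(g(x+\sigma\xi)\big). \tag{10}$$

For $g\ge0$, the value of $\varphi q_i$ at either endpoint is at most $\int|(\varphi q_i)'|+\ell_i^{-1}\int\varphi q_i$. Hölder's inequality therefore gives

$$\beta_i^\pm\big(g(x+\sigma\xi)\big)\le\mathbb E\big[g(X^\sigma)\big(|\xi_i|/\sigma+\alpha|X_i|+\ell_i^{-1}\big)\big]\le C_\sigma\|g(X^\sigma)\|_3 .$$

So the measures $\beta_i^\pm$ are finite, and (10) extends, with absolutely convergent integrals, to all $g$ with $g(X^\sigma)\in L^3$. Taking $g(y)=\Phi_i(y)-y_i$ gives

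$$\beta_i(D_i)=\frac{\mathbb E[Y_i\xi_i]}\sigma-1-\alpha\,\mathbb E[X_i(Y_i-X_i)].$$

The site $t_a$ has lower endpoint $U_a(X_a)$, where its conditional density is $1$. Hence

$$\beta_{t_a}(D_{t_a})=\mathbb E\,U_a(X_a)-\mathbb E\,U_a(Y_a).$$

Thus (6) is equivalent to $\sum_v\beta_v(D_v)\le0$, where the sum is over one site from each $\Gamma$-orbit.

*Step 3: several walls at once.* Call $a$ *active* if $\omega_a\in\partial K_a$. Almost surely no hyperedge is active in $\omega$. Under $\beta_v^\pm$, therefore, the active hyperedges form a nonempty set and all involve $v$.

Suppose two hyperedges $a,e$ are active under $\beta_i^+$. Let $u_a$ be the upper endpoint of the section of $K_a$ in direction $i$, and define $u_e$ likewise. Then $u_a=u_e$. These are concave functions, and because $T$ is a tree they depend on disjoint sets of sites, whose joint law has a density.

A level set of a concave function is Lebesgue null unless the level is its supremum. By Fubini's theorem, outside a null set the endpoint equals $\sup u_a$, which is the largest $i$-th coordinate of any point of $K_a$. Hence $D_i\le0$. Symmetrically, $D_i\ge0$ when two hyperedges are active under $\beta_i^-$. These events contribute a nonpositive amount to $\sum_v\beta_v(D_v)$.

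*Step 4: a single wall.* Let $A_a$ be the event that $a$ is the only active hyperedge. Condition on all sites outside $\omega_a$. By (9), $\omega_a$ has density $Q\,\mathbf 1_{K_a}$, where $Q$ is a smooth function times the indicator that all other constraints hold strictly.

Let $\mathbf n$ and $dS$ be the outer normal and the surface measure of $\partial K_a$. Projection along a coordinate $v$ has Jacobian $|\mathbf n_v|$. So for each site $v$ of $\omega_a$, the area formula gives

$$\beta_v(D_v\mathbf 1_{A_a})=\mathbb E\int_{\partial K_a}Q\,D_v\,\mathbf n_v\,dS .$$

The sum over these sites is nonpositive, because $\omega_a+D_a\in K_a$ implies $D_a\cdot\mathbf n\le0$. By invariance, the remaining terms of $\sum_v\beta_v(D_v)$ regroup into one such sum for each hyperedge of $H$. ∎

### 3.3 Existence and Optimality

The group $\Gamma$ is free and finitely generated, hence residually finite. Its normal subgroups of finite index therefore give finite covers $H_N$, with $N$ sheets, whose girth tends to infinity. If $\Gamma$ is trivial, take the constant sequence $H$. On these covers, all lifts of a hyperedge have the same marginal by symmetry.

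**Lemma 4.** *For every smooth minorant $V$:*

1. *BP has a fixed point with log-concave messages, and all fixed points have the same beliefs $b^V$.*
2. *The beliefs $b^V$ minimize $F^V$.*
3. *The hyperedge marginals of $\pi^V$ on $H_N$ converge weakly to $b_a^V$.*

*Proof.* By Lemmas 1 and 2, there is at most one invariant Gibbs field with finite second moments.

(1) Only existence remains. Let $L$ be a Lipschitz constant for all the gradients $\nabla V_a$. Consider families $J=(J_{a\to i})$ of convex functions with $J_{a\to i}(0)=0$ and $L$-Lipschitz derivatives, under locally uniform convergence. The subsets $\{|J'(0)|\le A\}$ are convex and compact.

For $s\in[0,1]$, let $\mathcal T_s$ be the update (3) for the potentials $sV$, written in terms of $m\propto e^{-J}$. It preserves convexity by Prékopa's theorem that marginals of log-concave functions are log-concave. It makes $J-Lx^2/2$ concave, because integrals of log-convex functions are log-convex. By dominated convergence it is continuous in $(s,J)$.

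At a fixed point of $\mathcal T_s$ we have $J'_{a\to i}(x)=\mathbb E[s\,\partial_iV_a\mid X_i=x]$. So (8) and the Lipschitz bound give $|J'(0)|\le A_0$, uniformly in $s$. Choose a continuous $s(J)\in[0,1]$ that equals $1$ when $|J'(0)|\le A_0$ and $0$ when $|J'(0)|\ge A_0+1$. The map $J\mapsto\mathcal T_{s(J)}J$ has its range in one of the compact convex subsets, so it has a fixed point by the Schauder–Tychonoff theorem. The uniform bound forces $s(J)=1$ there.

(2) Let $b^*$ minimize $F^V$. Gluing the laws $b_a^*$ along shared vertices defines an invariant Markov field on $T$ with finite second moments. It suffices to show that this field is Gibbs.

Fix a vertex $i$ of $T$, and call the other vertices of its hyperedges *leaves*. For a law $q$ on $i$ and its leaves, with leaf marginals $b_u^*$, put

$$G(q)=\int\Big(\frac{\alpha x_i^2}2+\sum_{a\ni i}V_a+\log\frac{dq}{dx_i\otimes\bigotimes_u db_u^*}\Big)dq.$$

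By the chain rule and superadditivity of relative entropy, $G(q)$ is at least the sum of the terms of $F^V$ indexed by $i$ and by $a\ni i$, evaluated at the marginals of $q$. Equality holds for the law $q^*$ of the Markov field.

Starting from $q^*$, resample $x_i$ from its Gibbs conditional law. This preserves the law of the leaves, so the new marginals, together with the other members of $b^*$, are locally consistent. It lowers $G$ by the expected relative entropy of the old conditional law with respect to the Gibbs one. Minimality forces this quantity to vanish. The Markov property then shows that the field is Gibbs.

(3) Pull $\pi^V$ back from $H_N$ to $T$. These fields are invariant, and their second moments are bounded by (8) applied on $H_N$. Every fixed finite part of $T$ eventually embeds in $H_N$, and the single-site Gibbs kernel is weakly continuous. Hence every weak limit is an invariant Gibbs field with finite second moments, and so is the field of $b^V$. ∎

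**Theorem 1 (Unique and Optimal Beliefs).** *For every model (1) with $\alpha>0$, BP has a fixed point with log-concave messages. All fixed points have the same beliefs $b$, and*

$$F(b)=\min F=\lim_{\lambda\downarrow0}\min F^\lambda .$$

*Moreover, $b^\lambda\to b$ weakly along a sequence $\lambda\downarrow0$.*

*Proof.* Uniqueness follows from Lemmas 1 and 3.

For existence, take the fixed points of Lemma 4 for $V=U^\lambda$. Constants $c,C$ below do not depend on $\lambda$. By (8) and the formula for $J'$, the quantities

$$\int x^2db_i^\lambda,\qquad\int|J'_{a\to i}|\,db_i^\lambda,\qquad\int U_a^\lambda\, db_a^\lambda,\qquad\int|\nabla b_a^\lambda|\,dx$$

are at most $C$. Let $I_i$ be the interval on which $|x|$ and all the $|J'_{a\to i}(x)|$ are at most $A$. For a large fixed $A$, the set

$$S_a=\Big\{x\in\prod_{i\in a}I_i:\ U_a^\lambda(x)\le A\Big\}$$

has $b_a^\lambda$-mass at least $1/2$. The Sobolev inequality $\|f\|_{k/(k-1)}\le\|\nabla f\|_1$ on $\mathbb R^k$ then gives $\mathrm{vol}(S_a)\ge c$. In particular each $I_i$ has length at least $c$.

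The logarithms of the probability densities $\nu^\lambda_{i\to a}$ and $b_i^\lambda$ are $\alpha$-strongly concave and have bounded slope on $I_i$. These densities are therefore at least $c$ on $I_i$, and at most $Ce^{C|x|-\alpha x^2/2}$ everywhere. Integrating over $S_a$ gives $Z_a^\lambda\ge c$. Consequently $m^\lambda_{a\to i}=Z_a^\lambda b_i^\lambda/\nu^\lambda_{i\to a}\ge c$ on $I_i$, and all normalizing constants in (3) are bounded below.

The densities $\nu^\lambda_{i\to a}$ are unimodal and have a common bounded integrable envelope. By Helly's theorem they converge in $L^1$, along a subsequence, to log-concave densities. Since $e^{-U_a^\lambda}\downarrow e^{-U_a}$, equations (3) and the beliefs pass to the limit.

Finally, for $\lambda\le\lambda_0$ we have $F^{\lambda_0}(b^\lambda)\le\min F^\lambda\le\inf F$. Let $\lambda\downarrow0$ using lower semicontinuity, and then let $\lambda_0\downarrow0$ using monotone convergence. ∎

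*Remark 1.* If the potentials are finite, then $b_ae^{U_a}$ determines the densities $\nu_{i\to a}$, so the messages are unique too. With hard constraints we make no claim about messages outside the support of the beliefs.

## 4. Error Bounds for Belief Propagation

We now compare the beliefs with the true marginals. We first specify the model class, and then bound the effects of smoothing and of long cycles separately.

**Definition 2 (Bounded Model).** Let $\Delta\ge2$ and $r\in(0,1]$. A model (1) with $\alpha\in[0,1]$ is *$(\Delta,r)$-bounded* if:

- all vertex degrees and hyperedge sizes are at most $\Delta$;
- each $U_a$ is infinite outside $[-1,1]^a$;
- condition (2) holds for some $z$.

Finite covers of such a model are again $(\Delta,r)$-bounded. In this section, $c,C>0$ depend only on $\Delta$ and $r$, and we take $c\le1$. The right side of (8) is at most $Cn$.

For an integer $R\ge1$, call a vertex *tree-like* if its ball of radius $2R+2$ in the incidence graph induces a tree. Call a hyperedge tree-like if it contains such a vertex. Let $\varepsilon_R$ be the fraction of vertices that are not tree-like.

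### 4.1 Stability under Smoothing

**Lemma 5.** *There is $\lambda_0=\lambda_0(\Delta,r)\in(0,1]$ such that, for $0<\lambda\le\lambda_0$,*

$$0\le\log Z^\lambda-\log Z\le Cn\lambda^c .$$

*Proof.* The lower bound is immediate. For the upper bound we move a configuration toward $z$, strongly near large violations and weakly elsewhere. Put

$$p=\frac{2\log\Delta}{\log(1+r/4)},\qquad\theta=\lambda^{1/(p+3)},\qquad\eta=\frac{r\theta}2,$$

and assume $\theta\le1/2$.

Given $x$, let $y^a\in[-1,1]^a$ attain the minimum defining $U_a^\lambda(x_a)$. Call $a$ *violated* if $|x_a-y^a|>\eta$. Fix the set $B$ of violated hyperedges, and let $S$ be the set of vertices they cover. For $a\in B$,

$$U_a^\lambda(x_a)\ge\frac{\eta^2}{4\lambda}+\frac14\mathrm{dist}(x_a,[-1,1]^a)^2.$$

After integrating out $x_S$, the contribution of $B$ to $Z^\lambda$ is at most $(Ce^{-\eta^2/(4\lambda)})^{|B|}I_B$, where

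$$I_B=\int_\Omega\exp\Big(-\frac\alpha2|x_{S^c}|^2-\sum_{a\cap S=\emptyset}U_a^\lambda(x_a)\Big)dx_{S^c}.$$

Here $\Omega$ is the subset of $[-1-\eta,1+\eta]^{S^c}$ on which no hyperedge disjoint from $S$ is violated.

Let $d(i,S)$ be the distance from $i$ to $S$, counted in hyperedges. Set

$$\theta_i=\max\{\theta,(1+r/4)^{-d(i,S)}\},\qquad\theta_a=\max_{i\in a}\theta_i .$$

For $i\notin S$ let $x_i'=(1-\theta_i)x_i+\theta_iz_i$, and let $x'_S$ range freely over $z_S+[-r,r]^S$. Note that $1-\theta_i/\theta_a\le r/4$ whenever $i\in a$.

If $a$ meets $S$, then $\theta_a=1$, and $|x_i'-z_i|\le(r/4)(2+\eta)\le r$ for $i\in a\setminus S$. Thus $U_a(x_a')\le\theta_a/r$.

If $a$ does not meet $S$, write $x_a'=(1-\theta_a)y^a+\theta_aw$. Then

$$|w_i-z_i|=\frac{\big|(1-\theta_i)(x_i-y_i^a)+(\theta_a-\theta_i)(y_i^a-z_i)\big|}{\theta_a}\le\frac\eta\theta+\frac r2=r.$$

Convexity gives $U_a(x_a')\le U_a^\lambda(x_a)+\theta_a/r$.

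The change of variables has Jacobian $\prod_{i\notin S}(1-\theta_i)\ge\exp(-C\sum_i\theta_i)$. The Gaussian weight and the integration over $x'_S$ cost factors of the same form, since $\theta_i=1$ on $S$. Hence

$$I_B\le Z\exp\Big(C\sum_i\theta_i\Big).$$

Only vertices within distance $\log(1/\theta)/\log(1+r/4)$ of $S$ have $\theta_i>\theta$. It follows that $\sum_i\theta_i\le\theta n+C|B|\theta^{-p}$. Summing over $B$,

$$\frac{Z^\lambda}Z\le e^{C\theta n}\Big[1+\exp\Big(C\theta^{-p}-\frac{r^2}{16}\theta^{-p-1}\Big)\Big]^{|\mathcal E|}.$$

For small $\lambda$ the inner exponential is at most $\theta$, which proves the lemma. ∎

### 4.2 Locality

**Lemma 6.** *Let $0<\alpha,\lambda\le1$, and let $V$ be a smooth minorant with $1/\lambda$-Lipschitz gradients. Then*

$$\sum_{a\ \mathrm{tree\text{-}like}}W_2^2(\pi_a^V,b_a^V)\le\frac{Cn}\alpha e^{-c\alpha\lambda R}. \tag{11}$$

*Furthermore,*

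$$\big|\log Z^\lambda+\min F^\lambda\big|\le\frac{Cn}\lambda\Big(\sqrt{\varepsilon_R}+\alpha^{-1/2}e^{-c\alpha\lambda R}\Big). \tag{12}$$

*Proof.* The function $h(x)=\alpha|x|^2/2+\sum_aV_a(x_a)$ is $\alpha$-strongly convex, and its gradient is $M$-Lipschitz with $M=2\Delta/\lambda$. Let $X_t$ solve

$$dX_t=-\nabla h(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0=0.$$

Let $X^*_t\sim\pi^V$ be a stationary solution driven by the same Brownian motion. Strong convexity and (8) give

$$\|X_t-X_t^*\|_2\le e^{-\alpha t}\sqrt{Cn/\alpha},\qquad\|X_t\|_2\le2\sqrt{Cn/\alpha}.$$

Define Picard iterates by $X^{(0)}=0$ and $X_t^{(k+1)}=-\int_0^t\nabla h(X_s^{(k)})\,ds+\sqrt2B_t$. By induction,

$$\|X_t^{(k)}-X_t\|_2\le\frac{(Mt)^k}{k!}\,2\sqrt{Cn/\alpha}.$$

At $t=R/(e^2M)$ we obtain

$$\|X_t^{(R)}-X_t^*\|_2^2\le\frac{Cn}\alpha e^{-c\alpha\lambda R}.$$

The same estimate holds on $H_N$, with $Nn$ in place of $n$. If $a$ is tree-like, the restriction of $X_t^{(R)}$ to $a$ depends only on a neighborhood that lifts isomorphically to every cover. It therefore has the same law on $H$ as on each lift of $a$ to $H_N$. Apply the triangle inequality through this common law, and take the limit along $H_N$ using Lemma 4(3) and lower semicontinuity of $W_2$. This proves (11).

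For (12), put $Q_a(x)=\mathrm{dist}(x,[-1,1]^a)^2/(2\lambda)$ and $V^s=(1-s)Q+sU^\lambda$. These are smooth minorants with $1/\lambda$-Lipschitz gradients. The difference $f_a=U_a^\lambda-Q_a$ is $C/\lambda$-Lipschitz, since its gradient is $1/\lambda$ times the difference of two points of the cube.

At $s=0$ the potentials are sums of functions of single variables, so the Bethe approximation is exact. The derivative of $-\log Z^{V^s}$ is $\sum_a\int f_a\,d\pi_a^{V^s}$. By Lemma 4(2), the concave function $s\mapsto\min F^{V^s}$ has the bounded supergradient $\sum_a\int f_a\,db_a^{V^s}$. Therefore

$$\big|\log Z^\lambda+\min F^\lambda\big|\le\frac C\lambda\sup_s\sum_aW_1(\pi_a^{V^s},b_a^{V^s}).$$

The tree-like hyperedges are bounded by (11) and Cauchy–Schwarz. There are at most $\Delta\varepsilon_Rn$ others. Since $V^s\ge Q$, inequality (8) gives

$$\sum_a\mathbb E\,\mathrm{dist}(X_a,[-1,1]^a)^2\le Cn$$

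under both families of marginals. Another application of Cauchy–Schwarz bounds the contribution of these hyperedges by $Cn\sqrt{\varepsilon_R}$. ∎

### 4.3 The Main Bound

We use Talagrand's transport inequality in the following form [OV00]. If $h$ is $\alpha$-strongly convex and $\rho\propto e^{-h}$, then $W_2^2(\mu,\rho)\le(2/\alpha)\mathrm{KL}(\mu\|\rho)$ for every probability measure $\mu$.

**Theorem 2 (Error of Belief Propagation).** *There are $c,C>0$, depending only on $\Delta$ and $r$, such that every $(\Delta,r)$-bounded model satisfies, for every $R\ge1$,*

$$\frac1n\big|\log Z+\inf F\big|\le C\Big(\varepsilon_R+\frac1R\Big)^c. \tag{13}$$

*This includes $\alpha=0$. If $\alpha>0$, the beliefs of every BP fixed point also satisfy*

$$\frac1n\sum_iW_2^2(b_i,\pi_i)\le\frac C\alpha\Big(\varepsilon_R+\frac1R\Big)^c. \tag{14}$$

*Proof.* First let $\alpha>0$. For $0\le\lambda'<\lambda\le\lambda_0$, with $U^0=U$, the density of $\pi^{\lambda'}$ with respect to $\pi^\lambda$ is at most $Z^\lambda/Z$. Lemma 5 and the transport inequality give

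$$\sum_iW_2^2(\pi_i^{\lambda'},\pi_i^\lambda)\le\frac{Cn\lambda^c}\alpha,\qquad0\le\log Z^\lambda-\log Z^{\lambda'}\le Cn\lambda^c. \tag{15}$$

We transfer these bounds to BP through the covers. A fixed point lifts to a fixed point on $H_N$, so by Lemma 4 the minimum of $F^\lambda$ on $H_N$ is $N$ times its minimum on $H$. For each fixed $R$, the covers eventually have $\varepsilon_R=0$. Hence (12) implies

$$\frac1N\log Z^\lambda(H_N)\longrightarrow-\min F^\lambda.$$

Apply (15) on $H_N$ with $\lambda'>0$, divide by $N$, and take the limit using Lemma 4(3). Then let $\lambda'\downarrow0$ using Theorem 1. This yields

$$\sum_iW_2^2(b_i,b_i^\lambda)\le\frac{Cn\lambda^c}\alpha,\qquad0\le\min F-\min F^\lambda\le Cn\lambda^c. \tag{16}$$

Now put $\delta=(\varepsilon_R+1/R)^{1/3}$. We may assume $\delta\le\lambda_0$. Otherwise both claims follow from $W_2^2(b_i,\pi_i)\le4$ and $|\log Z|,|\inf F|\le Cn$. The latter bounds come from comparison with the uniform laws on $[-1,1]^n$ and $z+[-r,r]^n$.

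Suppose $\alpha\ge\delta$ and take $\lambda=\delta$. Then $\alpha\lambda R\ge1/\delta$ and $\sqrt{\varepsilon_R}/\lambda\le\sqrt\delta$. Combining (12), (15) and (16) proves (13). For tree-like vertices, compare $\pi_i$, $\pi_i^\lambda$, $b_i^\lambda$ and $b_i$ in turn, using (15), (11) and (16). The other vertices contribute at most $4\varepsilon_Rn$. This proves (14).

If $0\le\alpha<\delta$, raising $\alpha$ to $\delta$ changes each of $\log Z$ and $\inf F$ by at most $\delta n/2$, so (13) follows. For $0<\alpha<\delta$, inequality (14) is immediate from $4\le4\delta/\alpha$.

For a disconnected hypergraph, the bounds for its components add by concavity of $t\mapsto t^c$. ∎

## 5. Examples

### 5.1 Regular Trees

Lacker and Zhang [LZ23, Definition 1.3] consider the equation

$$f(x)=\mathrm{const}-\log\int e^{-U(y)-K(x-y)-(m-1)f(y)}dy,\qquad\int e^{-U-mf}<\infty.$$

Let $U$ and $K$ be even, finite and convex, with $U$ uniformly convex. By Hölder's inequality, $e^{-U-(m-1)f}$ is integrable. Each solution therefore gives a BP fixed point on the complete graph with $m+1$ vertices, with vertex beliefs proportional to $e^{-U-mf}$.

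Theorem 1 shows that $f$ is unique up to an additive constant. A solution exists because the unique messages are invariant under the symmetries of the graph. This answers the question following [LZ23, Theorem 1.9], without requiring $K$ to be smooth or uniformly convex.

### 5.2 Polytopes and Linear Classifiers

Let $P=\{x\in[-1,1]^n:Ax\le h\}$, where every row and column of $A$ has between $1$ and $\Delta$ nonzero entries. Suppose $P$ contains an axis-parallel cube of side $2r$. Take one hyperedge for each row, with $U_a=0$ where its inequality and the box constraints hold, and $U_a=\infty$ elsewhere. Theorem 2 with $\alpha=0$ gives

$$\log\mathrm{vol}(P)=-\inf F+O\big(n(\varepsilon_R+1/R)^c\big).$$

Along any sequence in which $\varepsilon_R\to0$ for each fixed $R$, the error is $o(n)$. The same accuracy is achieved by the unique BP beliefs for a Gaussian prior with $\alpha\to0$. After rescaling, this covers the polytope of [GR19] on all locally tree-like graphs of bounded degree, whether or not they are regular.

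If the rows of $A$ are labeled sparse examples and $h=0$, then $P$ is the set of consistent linear classifiers. The cube condition holds whenever some classifier in $[-1+r,1-r]^n$ has margin at least $r$ times the $\ell_1$-norm of each example. Under a truncated Gaussian prior, (13) controls the Bayesian evidence, and (14) controls the squared distance between the BP means and the Bayes point.

### 5.3 Discussion

Uniqueness cannot be strengthened to convergence of the usual iteration. Take all triples on five vertices, with $\alpha=1$ and $U_a=(\sum_{i\in a}x_i)^2/2$. Start from identical messages $m(x)\propto e^{-Px^2/2-gx}$ with $0\le P\le1$. A parallel update gives

$$P\mapsto\frac{1+5P}{3+5P},\qquad g\mapsto-\frac{10g}{3+5P}.$$

Every $g\ne0$ grows in modulus by a factor of at least $5/4$ per step. Thus correlation decay for worst-case boundary conditions can fail on the covering tree. This is why our argument compares only invariant fields.

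## 6. Conclusion

With a Gaussian prior, log-concavity of the factors is enough for BP to have a unique family of beliefs and for that family to minimize the Bethe free energy, on any hypergraph and with arbitrary convex constraints. For bounded models with a fixed margin, both the beliefs and the free energy are asymptotically correct on locally tree-like hypergraphs.

Three questions remain: (i) whether the beliefs of a bounded model are unique when $\alpha=0$; (ii) whether Theorem 2 extends to unbounded variables and degrees; and (iii) what the optimal dependence on $R$ is, since our exponent is small and has not been optimized.
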